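# Conditional Evaluation with More Cheap Signals than Gold Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

With a large item pool, cheap auxiliary signals improve the efficiency of a conditional accuracy estimate by the factor $1/(1-R^2)$, provided their local coefficient can be learned. We determine how much of this gain survives when a profile group has far fewer gold labels than signals. Suppose the $K$ signals have subexponential linear combinations, and the group has $n$ binary labels and $M$ items with $K^{1/2+\varepsilon}\le n\ll K\ll M$. We find the exact asymptotic minimax variance at every accuracy and every local $R^2$. At accuracy one half, the best guaranteed gain is
$$
\max\Big\{1,\ \frac{1-2/\pi}{1-R^2}\Big\}.
$$
An unbiased, calibration-free estimator attains the bound without sparsity, margin, or mixture assumptions. The exponent $1/2$ cannot be lowered. Estimators that supplement the labeled items only with the signal mean and covariance have worst-case gain one, even when $R^2=1$. The main tool is a Gaussian approximation theorem for projections of an arbitrary measure along arbitrary subexponential random directions. We also obtain the sharp constant for paired model gaps.

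## 1 Introduction

A conditional performance profile reports the accuracy of a language model separately for each difficulty level, subject, or other group of items. Splitting a benchmark in this way also splits its gold labels. Zhang, Lyu, Kang, and Zhou (2026) address the resulting noise with LACE, a local control variate built from a vector of cheap signals. Its efficiency gain over the labeled mean is
$$
\frac{1}{1-(1-n/M)R^2}, \tag{1}
$$
where $R^2$ is the local squared multiple correlation between gold correctness and the signals. As the labeled fraction vanishes, this tends to the oracle gain $1/(1-R^2)$.

Formula (1) favors collecting as many signals as possible, since another judge, anchor, or rubric item can only raise $R^2$. Its proof, however, needs a consistent estimate of a separate coefficient vector in each group. The authors list groups with few labels relative to the number of signals as a limitation. We ask what any estimator can achieve in such a group. The answer depends on a feature of the problem that (1) does not use: gold correctness is binary.

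**Running example: a rubric panel.** Fix a difficulty level at which a model is right half of the time, and score each response on $K$ rubric items. If the scores are jointly normal and correctness is the sign of an unknown combination of them, then $R^2=2/\pi$. The unlabeled pool says nothing about that combination, and $n\ll K$ labels cannot locate it. If $R^2$ is larger, some combination of the scores is non-Gaussian, which is visible without labels. The obstacle is that a general score distribution may have many non-Gaussian combinations, almost all unrelated to correctness. We show that about $\sqrt K$ labels suffice to resolve this ambiguity.

This paper develops SLATE (Shortlist-Augmented Estimation), which builds a list of candidate predictions from the pool and selects one with a vanishing fraction of the labels. Our contributions are:

- a Gaussian approximation theorem (Theorem 1) and the resulting bound on the length of the list (Theorem 2);
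- exact unbiasedness and a uniform variance bound, which never exceeds $\pi/(\pi-2)\approx2.75$ times the oracle variance to first order (Theorem 3);
- a matching lower bound over all estimators (Theorem 4);
- examples showing that neither a smaller label exponent nor two signal moments suffice (Theorem 5);
- an extension to paired gaps (Theorem 6).

Throughout, $\pi=3.14\ldots$, and the labeled fraction is written $n/M$.

## 2 Related Work

**Control variates and prediction-powered inference.** Correcting a prediction by labeled residuals is classical (Robins et al., 1994; Zhang et al., 2019) and underlies prediction-powered inference (Angelopoulos et al., 2023). The last step of SLATE is such a correction. Cowen-Breen et al. (2026) prove minimax optimality of a linear combination of signals when the joint covariance is given. Sui et al. (2026) and Su et al. (2026) obtain minimax rates for conditional targets under smoothness assumptions.

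**Many signals.** Portier and Segers (2019) analyze least squares with a growing number of control variates, fewer than the sample size. With more signals than labels, Zhang and Bradic (2022) and Vadlamani et al. (2026) recover the oracle variance when the regression can be estimated consistently, for example under sparsity. In our class it cannot be. We know of no earlier result that guarantees a gain in terms of $R^2$ when $n\ll K$ under a tail condition alone.

**Learning from the unlabeled pool.** Covering a class with unlabeled data and then selecting with labels goes back to Benedek and Itai (1991) and Balcan and Blum (2010). The closest work is Davis et al. (2021). For a Gaussian mixture with unknown covariance, they recover the clusters by finding the binary vector nearest to the column space of the data. Țifrea et al. (2023) give semi-supervised lower bounds for Gaussian mixtures. Those models contain one distinguished direction. We allow any number, and we allow the labels to be unrelated to any clusters.

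**Gaussian projections.** Sudakov (1978) and Diaconis and Freedman (1984) show that a well-spread measure looks Gaussian along a uniformly random direction. In Theorem 1 the direction has an arbitrary subexponential law, which may be adapted to the measure. The proof borrows three ideas: paying entropy to stabilize a measure (Eldan, 2020; El Alaoui and Montanari, 2022), the Hermite calculation used for low-degree likelihood ratios (Kunisky et al., 2019), and deducing normality from high-order cumulants alone (Janson, 1988). The constant $2/\pi$ and its three-level analogue are the classical efficiencies of grouping a normal variable (Cox, 1957). What is new is that they describe the worst case over all light-tailed signal distributions.

## 3 SLATE: Shortlist-Augmented Estimation

### 3.1 Setup

We use the group-profile design of Zhang et al. (2026). Fix a group and condition on its item and label counts. The pool $T=\{1,\dots,M\}$ consists of i.i.d. pairs $(S_i,Y_i)\sim P$ in $\mathbb R^K\times\{0,1\}$. All signals are observed. Labels are observed on an independent, uniformly random subset $L\subset T$ of size $n$. We assume no relation between groups, so each is a separate estimation problem.

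The target and the oracle residual variance are
$$
\theta(P)=\mathbb EY,\qquad v(P)=\min_{\ell\text{ affine}}\mathbb E\{Y-\ell(S)\}^2=\theta(1-\theta)(1-R^2).
$$
For $y\in\mathbb R^M$ and $U\subseteq T$, write $\|y\|_U^2=|U|^{-1}\sum_{i\in U}y_i^2$. Let $\bar y$ be the pool mean of $y$, and let
$$
v_T(y)=\min_{\ell\text{ affine}}\frac1M\sum_{i\in T}\{y_i-\ell(S_i)\}^2 .
$$
The function $v_T$ can be evaluated at any hypothetical labeling without gold labels.

### 3.2 The Gaussian residual principle

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Set
$$
I(p)=\phi(\Phi^{-1}(p)),\qquad r(p)=p(1-p)-I(p)^2,
$$
with $I(0)=I(1)=0$. Normal laws include point masses. If $Y$ is binary with mean $p$ and $\xi$ is standard normal, then $|\mathbb EY\xi|\le I(p)$ under any coupling, since the extreme case places $\{Y=1\}$ in a tail. Hence
$$
\mathbb E(Y-U)^2\ge r(p)\qquad\text{for every normal }U. \tag{2}
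$$

Suppose our uncertainty about the oracle's linear prediction for each item were Gaussian. An item that we believe correct with probability $p$ would cost us $p(1-p)$, and by (2) it would cost the oracle at least $r(p)$. This motivates
$$
V(\theta,v)=\sup\big\{\mathbb E\,C(1-C):\ 0\le C\le1,\ \mathbb EC=\theta,\ \mathbb E\,r(C)\le v\big\}, \tag{3}
$$
where $C$ ranges over random variables. Section 4 proves that $V$ is the minimax variance.

### 3.3 The estimator

Among nonempty lists $\mathcal F\subset\{0,1/n,\dots,1\}^M$ with at most $\lceil\exp(n/\log^2n)\rceil$ elements, choose one that minimizes
$$
\max_{y\in\{0,1\}^M}\Big\{\min_{f\in\mathcal F}\|y-f\|_T^2-V(\bar y,v_T(y))\Big\}. \tag{4}
$$
Split $L$ at random into $L'$ and $L''$, with $|L'|=\lceil n/\log n\rceil$. Let $\widehat f$ minimize $\|Y-f\|_{L'}^2$ over $\mathcal F$. All ties are broken lexicographically. The estimator is
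$$
\widehat\theta^{\rm SLATE}=\frac1M\Big[\sum_{i\in L'}Y_i+\sum_{i\in T\setminus L'}\widehat f_i+\frac{M-|L'|}{|L''|}\sum_{i\in L''}(Y_i-\widehat f_i)\Big]. \tag{5}
$$
It needs no knowledge of $\theta$, $R^2$, or the constants in our assumptions. The signals enter only through $v_T$, so an invertible affine recalibration of them leaves the estimate unchanged.

### 3.4 Other evaluation targets

For a paired model gap, the outcome is the difference of two correctness labels and lies in $\{-1,0,1\}$. We then let $y$ range over $\{-1,0,1\}^M$, extend the grid to $[-1,1]$, and replace $V(\bar y,v_T(y))$ in (4) by $\min\{\|y-\bar y\|_T^2,\ v_T(y)/\kappa\}$. Here
$$
\kappa=1-\max_{t>0}\frac{2\phi(t)^2}{\Phi(-t)}\approx0.1902
$$
is the least mean squared error of a three-level quantizer of a standard normal variable (Max, 1960; Kieffer, 1983). The maximum is attained at $t_0\approx0.612$.

## 4 Theory

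We state the results here and prove them in the appendices.

**Proposition 1 (Closed form).** *The function $V$ is concave, nondecreasing in $v$, and unchanged by $\theta\mapsto1-\theta$. It satisfies $V(\theta,v)\le\pi v/(\pi-2)$. Define*
$$
\psi(p)=\begin{cases}r(p)/p,&0<p\le1/2,\\(1-2/\pi)(1-p),&1/2\le p\le1.\end{cases}
$$
*Then $\psi$ decreases strictly from $1$ to $0$. For $0<\theta\le1/2$ and $0\le v\le\theta(1-\theta)$,*
$$
V(\theta,v)=\theta\big[1-\max\{\theta,\psi^{-1}(v/\theta)\}\big].
$$
*The supremum in (3) is attained by a variable that takes at most one value in $(0,1)$.*

**Assumption 1 (Light-tailed signals).** For a fixed $A\ge1$, every affine $\ell$ and every integer $k\ge1$ satisfy $\|\ell(S)\|_{L^k}\le Ak\|\ell(S)\|_{L^2}<\infty$.

Write $\mathcal P_K(A)$ for the laws of $(S,Y)$ that satisfy this condition. It is affine invariant, holds with a universal $A$ for log-concave signals, and places no restriction on $Y$ given $S$.

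**Assumption 2 (Scarce labels).** We have $K\to\infty$, $n/K\to0$, $M/K\to\infty$, and $n\ge K^\gamma$ for a fixed $\gamma>1/2$.

For a law $\rho$ on $\mathbb R$, let $\omega(\rho)$ be its Wasserstein-2 distance from the set of normal laws. For a law $\nu$ on $\mathbb R^d$, let $\nu_x$ be the law of $\langle\beta,x\rangle$ when $\beta\sim\nu$.

**Theorem 1 (Gaussian projections after reweighting).** *Fix $A\ge1$, $\gamma>1/2$, and $\varepsilon>0$. The following holds for all sufficiently large $K$. Let $X\in\mathbb R^d$, $d\le K+1$, satisfy $\mathbb EXX^\top=\mathrm{Id}$ and $\|\langle\beta,X\rangle\|_{L^k}\le Ak|\beta|$ for all $\beta$ and all integers $k\ge1$. For every finitely supported probability measure $\mu$ on the unit ball, there is a probability measure $\nu$ with*
$$
\nu\le\exp(K^\gamma)\,\mu\qquad\text{and}\qquad\mathbb E\,\omega(\nu_X)^2\le\varepsilon .
$$

**Theorem 2 (A short list for all labelings).** *Fix $A\ge1$, $\gamma>1/2$, and $\varepsilon>0$, and let $K\to\infty$ and $M/K\to\infty$. With probability tending to one, uniformly under Assumption 1, there is a list $\mathcal F\subset[0,1]^M$ with $|\mathcal F|\le\exp(K^\gamma)$ such that*
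$$
\min_{f\in\mathcal F}\|y-f\|_T^2\le V(\bar y,v_T(y))+\varepsilon\qquad\text{for all }y\in\{0,1\}^M .
$$

Some tail condition is needed. If the signals indicate one of $K$ equally likely cells, all $2^K$ labelings of the cells have $v_T=0$, and for small $\varepsilon$ the list must have size $e^{\Omega(K)}$.

**Theorem 3 (Unbiasedness and variance).** *Conditionally on all item values, $\widehat\theta^{\rm SLATE}$ has mean $\bar Y$. Under Assumption 2, uniformly over $P\in\mathcal P_K(A)$,*
$$
n\,\mathbb E\{\widehat\theta^{\rm SLATE}-\theta(P)\}^2\le V(\theta(P),v(P))+o(1)\le\frac{\pi}{\pi-2}\,v(P)+o(1).
$$

To state optimality, define
$$
\mathcal R_K(\theta,v,\delta)=\inf_{\widehat\theta}\ \sup\Big\{n\,\mathbb E_P\{\widehat\theta-\theta(P)\}^2:\ P\in\mathcal P_K(A),\ |\theta(P)-\theta|\le\delta,\ v(P)\le v+\delta\Big\}.
$$
The infimum includes biased and nonlinear estimators.

**Theorem 4 (Exact minimax gain).** *Fix $0<\theta<1$ and $0<v\le\theta(1-\theta)$. There is $A_0(\theta,v)$ such that, for $A\ge A_0$ and under Assumption 2,*
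$$
\lim_{\delta\downarrow0}\liminf_{K\to\infty}\mathcal R_K(\theta,v,\delta)=\lim_{\delta\downarrow0}\limsup_{K\to\infty}\mathcal R_K(\theta,v,\delta)=V(\theta,v).
$$
*The lower bound holds even if the law of $S$ is known. The same limits hold for the realized-pool target $\bar Y$.*

The best guaranteed gain is therefore $\theta(1-\theta)/V$. Proposition 1 gives two thresholds,
$$
R_-^2=\frac{I(\theta)^2}{\theta(1-\theta)},\qquad R_+^2=1-\frac{1-2/\pi}{2\max\{\theta,1-\theta\}}.
$$
The gain exceeds one exactly when $R^2>R_-^2$. For $R^2\ge R_+^2$, it is
$$
\operatorname{Gain}=\frac{1-2/\pi}{1-R^2}. \tag{6}
$$
In particular, (6) holds at every accuracy once $R^2\ge1/2+1/\pi$.

**Theorem 5 (Limits on labels and on moment information).** *Fix $0<\theta<1$ and $\delta>0$, and let $n\to\infty$.*

*(a) Suppose $n=o(\sqrt K)$ and $\theta\ne1/2$. Put $x=\Phi^{-1}(\theta)$ and $v=r(\theta)-x^2\phi(x)^2/2$. For every $A\ge1$ and any pool size,*
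$$
\liminf\mathcal R_K(\theta,v,\delta)\ge\theta(1-\theta)>V(\theta,v).
$$

*(b) Suppose $n=o(K)$ and $A\ge A_0(\theta)$. If estimators may use only the labeled pairs and the exact mean and covariance of $S$, then $\liminf\mathcal R_K(\theta,0,\delta)\ge\theta(1-\theta)$. Laws with $R^2=1$ suffice for this bound.*

Theorems 2 and 3 use $\gamma>1/2$ only through Theorem 1. Part (a) therefore shows that none of the three holds for any $\gamma<1/2$. Part (b) covers the infinite-pool version of LACE with any ridge penalty, including one chosen from the labeled items. Its worst-case gain at $R^2=1$ is at most one, whereas the gain of SLATE diverges.

**Theorem 6 (Extension to paired gaps).** *Let $Y\in\{-1,0,1\}$. Under Assumptions 1 and 2, the estimator of Section 3.4 is unbiased and satisfies, uniformly,*
$$
n\,\mathbb E(\widehat\theta-\mathbb EY)^2\le\min\{\operatorname{Var}Y,\ v(P)/\kappa\}+o(1).
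$$
*The constant is sharp. For these outcomes, $\liminf\mathcal R_K(0,v,\delta)\ge v/\kappa$ whenever $0<v\le0.1$, $\delta>0$, and $A\ge A_0(v)$.*

## 5 Numerical Values

Table 1 evaluates the formulas above. At $R^2=0.9$, the oracle gain is $10$ and the minimax gain is $3.63$ in every row.

**Table 1.** Thresholds on the local $R^2$. The last column is the value supplied by Theorem 5(a), and the true threshold in that regime may be larger.

| Accuracy | No guaranteed gain up to | Formula (6) holds from | No guaranteed gain when $n\ll\sqrt K$ |
|---|---|---|---|
| 0.50 | 0.637 | 0.637 | n/a |
| 0.80 | 0.490 | 0.773 | 0.663 |
| 0.90 | 0.342 | 0.798 | 0.623 |
| 0.95 | 0.224 | 0.809 | 0.527 |

## 6 Conclusion

For binary gold outcomes, a large local $R^2$ remains useful when the labels cannot identify the coefficient. A fraction $1-2/\pi$ of the oracle gain can be guaranteed, and no larger fraction can. The minimax gain is the same throughout the range $K^{1/2+\varepsilon}\le n\ll K$.

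**Continuous profiles.** A box-kernel neighborhood is itself a group. Theorem 3 applies to the corresponding smoothed accuracy when our assumptions hold within that neighborhood. The lower bounds do not address borrowing across neighborhoods under smoothness assumptions on the coefficient.

**Limitations.** The search in (4) is finite but computationally infeasible. Davis et al. (2021) conjecture that even Gaussian mixtures are computationally hard when $K\ll M\ll K^2$. Our argument uses compactness and gives no convergence rate, so it makes no claim about panels as small as the six signals used by Zhang et al. (2026). We do not determine the exact variance when $n\asymp K$ or $n\le K^{1/2+o(1)}$. Tail conditions stronger than Assumption 1 may permit a smaller label exponent.

## Appendix A. Technical Lemmas

**Lemma 1.** *Let $\mu$ be a probability measure with full support on a finite set, and let $\Lambda>0$. Let $\Psi_\beta$ be vectors in a Hilbert space with $0\le\langle\Psi_\beta,\Psi_{\beta'}\rangle\le2$, and write $\Psi_\nu=\int\Psi_\beta\,d\nu$. There is a probability measure $\nu\le e^{4\Lambda}\mu$ such that*
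$$
\Lambda\|\Psi_{\nu'}-\Psi_\nu\|^2\le\mathrm{KL}(\nu'\|\nu)\qquad\text{for every probability measure }\nu'.
$$

*Proof.* Let $\nu$ maximize $\mathcal J(\nu)=\Lambda\|\Psi_\nu\|^2-\mathrm{KL}(\nu\|\mu)$. Entropy has infinite slope at the boundary of the simplex, so $\nu$ has full support. Stationarity gives
$$
\nu(\beta)\propto\mu(\beta)\exp\{2\Lambda\langle\Psi_\nu,\Psi_\beta\rangle\}.
$$
The exponent lies in $[0,4\Lambda]$, which bounds the density. Substituting this form gives
$$
0\ge\mathcal J(\nu')-\mathcal J(\nu)=\Lambda\|\Psi_{\nu'}-\Psi_\nu\|^2-\mathrm{KL}(\nu'\|\nu).\qquad\square
$$

**Lemma 2.** *Fix $\lambda_0>0$, $B\ge1$, and an integer $D$. Suppose $\int e^{2\lambda_0|u|}d\rho_j\le B$ for all $j$. If the $L^1[-\lambda_0,\lambda_0]$ distance from $\lambda\mapsto\log\int e^{\lambda u}d\rho_j$ to the polynomials of degree at most $D$ tends to zero, then $\omega(\rho_j)\to0$.*

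*Proof.* Every subsequence has a further subsequence converging weakly to some $\rho$. By uniform integrability, it also converges in Wasserstein-2 distance, and the moment generating functions converge on $[-\lambda_0,\lambda_0]$. These functions lie in $[1/B,B]$, so their logarithms converge in $L^1$.

The polynomials of degree at most $D$ form a closed subspace. Hence $\int e^{\lambda u}d\rho=e^{Q(\lambda)}$ on the interval, for a polynomial $Q$. By analytic continuation, the identity holds on the imaginary axis. Marcinkiewicz's theorem (1939) states that a characteristic function of the form $\exp(\text{polynomial})$ is that of a normal law. Thus $\rho$ is normal. $\square$

Fix a finite set $\mathcal Y\subset[-1,1]$. Call $(b,c)\in\mathbb R\times[0,\infty)$ *admissible* if
$$
\operatorname{Var}Y\le b\,\mathbb EY+c\,\mathbb E(Y-U)^2
$$
for every pair $(Y,U)$ with $Y\in\mathcal Y$ and $U$ normal. For $f\in[-1,1]$, define
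$$
\Delta(f,u)=\max_{y\in\mathcal Y}\{(y-f)^2-by-c(y-u)^2\}.
$$

**Lemma 3.** *If $(b,c)$ is admissible and $\rho$ is finitely supported with second moment $s^2$, then*
$$
\min_{f\in[-1,1]}\int\Delta(f,u)\,d\rho(u)\le c\,(2+3s)\,\omega(\rho).
$$

*Proof.* Let $U\sim\rho$. The integral is the maximum of $\mathbb E\{(Y-f)^2-bY-c(Y-U)^2\}$ over conditional laws of $Y$ given $U$. This expression is convex in $f$ and affine in the conditional law, and both range over compact convex sets. By the minimax theorem, the left side equals the maximum of
$$
\operatorname{Var}Y-b\,\mathbb EY-c\,\mathbb E(Y-U)^2 .
$$
Couple $U$ with a normal variable at distance arbitrarily close to $\omega=\omega(\rho)$. Admissibility and the triangle inequality bound the last display by $c\,\omega(2\|Y-U\|_{L^2}+\omega)$. Finally, $\|Y-U\|_{L^2}\le1+s$ and $\omega\le s$. $\square$

The next lemma supplies three of our lower bounds. Let $\chi:\mathbb R\to\mathcal Y$ be nondecreasing and nonconstant. For standard normal $\xi$, put $\bar\chi(x)=\mathbb E\chi(x+\xi)$, and let $\iota(x)>0$ be the Fisher information about $x$ in $\chi(x+\xi)$.

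**Lemma 4.** *Suppose each item is independently "hidden" with probability $w>0$. A hidden item carries a standard normal $G\in\mathbb R^m$ and has outcome $\chi(x+\langle u,G\rangle)$. The other items have a law free of $(x,u)$, with outcomes in $\mathcal Y$. An estimator observes everything except the outcomes of unlabeled hidden items. If $n\to\infty$ and $n/m\to0$, then for any pool size, any $x_0$, and any $\delta>0$,*
$$
\liminf\ \inf_{\widehat\theta}\ \sup_{|x-x_0|\le\delta,\ ||u|-1|\le\delta}n\,\mathbb E(\widehat\theta-\mathbb E_{x,u}Y)^2\ \ge\ \frac{w\,\bar\chi'(x_0)^2}{\iota(x_0)}.
$$

*Proof.* We may assume $|\widehat\theta|\le1$. Let $\vartheta(x)$ be the mean outcome when $|u|=1$, so that $\vartheta'=w\bar\chi'$. Give $x$ a fixed smooth prior supported within $\delta$ of $x_0$, with finite Fisher information $\iota_0$. Independently, draw $u\sim\mathcal N(0,\mathrm{Id}/m)$.

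Since $\mathbb E(|u|-1)^2\le2/m$, both $\mathbb P(||u|-1|>\delta)$ and $\mathbb E\{\mathbb E_{x,u}Y-\vartheta(x)\}^2$ are $O(1/m)=o(1/n)$. It therefore suffices to bound the Bayes risk for $\vartheta(x)$.

Condition on all observations other than the labeled hidden outcomes. These observations are independent of $(x,u)$. Over the labeled hidden items, the vector $(\langle u,G_i\rangle)_i$ is centered normal with covariance $\Gamma=(\langle G_i,G_j\rangle/m)_{ij}$. Choose $\eta\to0$ slowly enough that, with probability tending to one, there are at most $(w+\eta)n$ such items and $\|\Gamma-\mathrm{Id}\|_{\rm op}\le\eta$. This is possible because $\|\Gamma-\mathrm{Id}\|_{\rm op}=O_p(\sqrt{n/m})$ (Vershynin, 2018, Theorem 4.6.1).

On this event, the vector has the law of $\zeta+\sqrt{1-\eta}\,(\xi_i)_i$. Here the $\xi_i$ are independent standard normals, and $\zeta\sim\mathcal N(0,\Gamma-(1-\eta)\mathrm{Id})$ is independent of them. Reveal $\zeta$ to the estimator. The outcomes are then independent, with Fisher informations $\iota_\eta(x+\zeta_i)$, where $\iota_\eta(x)$ is the information in $\chi(x+\sqrt{1-\eta}\,\xi)$.

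The function $\iota_\eta(x)$ is jointly continuous and at most $1/(1-\eta)$, and $\mathbb E\zeta_i^2\le2\eta$. The expected total information is thus at most $n\{w\,\mathbb E\iota(x)+o(1)\}$. The van Trees inequality (Gill and Levit, 1995) bounds the conditional Bayes risk below by
$$
\frac{\{w\,\mathbb E\bar\chi'(x)\}^2}{n\{w\,\mathbb E\iota(x)+o(1)\}+\iota_0}.
$$
Multiply by $n$, take the limit, and then shrink the prior to $x_0$. $\square$

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 1

Mixing feasible laws in (3) proves concavity. Monotonicity is immediate, and symmetry follows from $r(1-p)=r(p)$.

Let $\psi_0(p)=r(p)/p$ and $x=\Phi^{-1}(1-p)$. Using $I'=x$ and $I''=-1/I$, we obtain
$$
\psi_0''(p)=\frac2p\big[1-\{I(p)/p-x\}^2\big].
$$
The quantity $I(p)/p-x=\mathbb E(\xi-x\mid\xi>x)$ is positive. It increases with $p$ by log-concavity of the normal density, equals $\sqrt{2/\pi}<1$ at $p=1/2$, and diverges as $p\to1$. Hence $\psi_0$ is convex up to some $p_1>1/2$ and concave afterwards.

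The tangent to $\psi_0$ at $1/2$ is $(1-2/\pi)(1-p)$. It lies below $\psi_0$ on $(0,p_1]$ by convexity. It meets $\psi_0$ at $p=1$, so it lies below $\psi_0$ on $[p_1,1]$ by concavity. Thus $\psi\le\psi_0$, and $\psi$ is convex and continuously differentiable, with $\psi'\le-(1-2/\pi)$ and $\psi(0+)=1$.

For $q\in(0,1]$, set $c_q=-1/\psi'(q)$ and $b_q=1-q-c_q\psi(q)$. These coefficients are bounded uniformly in $q$. Multiplying $\psi_0(p)\ge\psi(q)+\psi'(q)(p-q)$ by $c_qp$ gives
$$
p(1-p)\le b_qp+c_qr(p),\qquad0\le p\le1. \tag{7}
$$
Therefore $V(\theta,v)\le b_q\theta+c_qv$. Taking $q=1$ gives $V\le\pi v/(\pi-2)$. Taking $q=\psi^{-1}(v/\theta)$ gives $V\le\theta(1-q)$. Jensen's inequality gives $V\le\theta(1-\theta)$.

For this last choice of $q$, the following feasible laws attain the smaller of the last two bounds.

- If $q\le\theta$, take $C\equiv\theta$. Then $r(\theta)=\theta\psi(\theta)\le v$.
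- If $\theta<q\le1/2$, take $C=q$ with probability $\theta/q$, and $C=0$ otherwise.
- If $q>1/2$, take $C=1/2$ with probability $4\theta(1-q)$, $C=1$ with probability $\theta(2q-1)$, and $C=0$ otherwise. The first two probabilities sum to at most $2\theta\le1$.

In the last two cases, $\mathbb EC=\theta$, $\mathbb Er(C)=\theta\psi(q)=v$, and $\mathbb EC(1-C)=\theta(1-q)$. $\square$

### B.2 Proof of Theorem 1

We choose $\nu$ so that the cumulant generating functions of its projections barely change under a random exponential tilt. We then show that averaging over the tilt makes them nearly polynomial.

Write $\gamma=1/2+3\alpha$, and set
$$
t=K^{1/2+2\alpha},\qquad\Lambda=K^\gamma/4,\qquad\lambda_0=1/(4eA).
$$
For $|\beta|\le1$, the moment condition and $k^k\le e^kk!$ give
$$
\mathbb Ee^{2\lambda_0|\langle\beta,X\rangle|}\le\sum_{k\ge0}(2eA\lambda_0)^k=2. \tag{8}
$$
Norms of functions of $(x,\lambda)$ refer to the product of the law of $X$ and the uniform law on $[-\lambda_0,\lambda_0]$.

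**Stability.** Apply Lemma 1 to $\Psi_\beta(x,\lambda)=e^{\lambda\langle\beta,x\rangle}$ in $L^2$. This gives $\nu\le\exp(K^\gamma)\mu$. For any probability measure $\nu'$ on the support of $\mu$, Jensen's inequality gives $1/\Psi_{\nu'}(x,\lambda)\le\Psi_{\nu'}(x,-\lambda)$. Hence $\|1/\Psi_{\nu'}\|_2\le\sqrt2$. Since $|\log a-\log b|\le|a-b|(1/a+1/b)/2$, Cauchy–Schwarz yields
$$
\|\log\Psi_{\nu'}-\log\Psi_\nu\|_1\le\sqrt{2\,\mathrm{KL}(\nu'\|\nu)/\Lambda}. \tag{9}
$$

Let $F(h)=\log\int e^{\langle h,\beta\rangle}d\nu$. This function is convex and 1-Lipschitz, with $F(0)=0$. Let $d\nu^h=e^{\langle h,\beta\rangle-F(h)}d\nu$. By convexity,
$$
\mathrm{KL}(\nu^h\|\nu)=\langle h,\nabla F(h)\rangle-F(h)\le F(2h)-2F(h).
$$
For $H\sim\mathcal N(0,t\,\mathrm{Id})$, Jensen's inequality gives $\mathbb EF(H)\ge0$ and $\mathbb EF(2H)\le2t$. Thus $\mathbb E\,\mathrm{KL}(\nu^H\|\nu)\le2t$.

Define $\bar F(z)=\mathbb E\{F(H+z)-F(H)\}$. Because $\log\Psi_{\nu^h}(x,\lambda)=F(h+\lambda x)-F(h)$, averaging (9) over $H$ gives
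$$
\|\bar F(\lambda x)-F(\lambda x)\|_1\le2\sqrt{t/\Lambda}=4K^{-\alpha/2}. \tag{10}
$$

**Polynomial approximation.** Expand $F(H)$ in orthonormal Hermite polynomials of $H/\sqrt t$. After a shift of $H$ by $z$, the polynomial with multi-index $\mathbf j$ has mean $(z/\sqrt t)^{\mathbf j}/\sqrt{\mathbf j!}$. Collecting terms of equal degree gives symmetric tensors $a_k$ with
$$
\bar F(z)=\sum_{k\ge1}\frac{\langle a_k,z^{\otimes k}\rangle}{\sqrt{k!\,t^k}},\qquad\sum_{k\ge1}\|a_k\|_{\rm HS}^2=\operatorname{Var}F(H)\le t.
$$
The last step is the Gaussian Poincaré inequality.

Let $\mathcal E=\{x:|x|\le K^{1/2+\alpha}\}$. Then $\mathbb P(X\notin\mathcal E)\le2K^{-2\alpha}$. Put $\sigma(x)=\mathbf 1_{\mathcal E}(x)\operatorname{sign}\langle a_k,x^{\otimes k}\rangle$, and let $X'$ be an independent copy of $X$. Conditioning on $X$ and applying the moment condition to $X'$ gives
$$
\|\mathbb E\,\sigma(X)X^{\otimes k}\|_{\rm HS}^2=\mathbb E\,\sigma(X)\sigma(X')\langle X,X'\rangle^k\le(AkK^{1/2+\alpha})^k .
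$$
By Cauchy–Schwarz for tensors,
$$
\frac{\mathbb E\,\mathbf 1_{\mathcal E}(X)\,|\langle a_k,X^{\otimes k}\rangle|}{\sqrt{k!\,t^k}}\le\sqrt t\,(eAK^{-\alpha})^{k/2}. \tag{11}
$$
Fix an integer $D>\gamma/\alpha$. The sum of the right side over $k>D$ tends to zero.

**Conclusion.** The cumulant generating function of $\nu_x$ is $\lambda\mapsto F(\lambda x)$. By (10), (11), and $\lambda_0\le1$, its $L^1$ distance from the polynomials of degree at most $D$ tends to zero in probability at $x=X$. By (8),
$$
\mathbb P\Big(\int e^{2\lambda_0|u|}d\nu_X>B\Big)\le2/B .
$$
Apply Lemma 2 with $B$ fixed and then let $B\to\infty$. This shows that $\omega(\nu_X)\to0$ in probability. Moreover,
$$
\mathbb E\,\omega(\nu_X)^4\le\int\mathbb E\langle\beta,X\rangle^4d\nu\le(4A)^4,
$$
so $\mathbb E\,\omega(\nu_X)^2\to0$. Every bound is uniform in $\mu$ and in the law of $X$. $\square$

### B.3 Proof of Theorem 2

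We first prove a version for one admissible pair.

**Lemma 5.** *Fix $\mathcal Y$ and an admissible $(b,c)$. Under the conditions of Theorem 2, with probability tending to one uniformly, there is $\mathcal F\subset[-1,1]^M$ with $|\mathcal F|\le\exp(K^\gamma)$ and*
$$
\min_{f\in\mathcal F}\|y-f\|_T^2\le b\bar y+c\,v_T(y)+\varepsilon\qquad\text{for all }y\in\mathcal Y^M .
$$

*Proof.* Constants may depend on $A,\gamma,\varepsilon,b,c,\mathcal Y$. Let $X\in\mathbb R^d$, $d\le K+1$, be an orthonormal basis for the affine functions of $S$ in $L^2$. It satisfies the conditions of Theorem 1. On the support of $S$, every affine function equals $\langle\beta,X\rangle$ for some $\beta$.

We use the following fact twice. Consider a family of sets with $O(K)$ real parameters, defined by one Boolean formula in boundedly many polynomial inequalities of bounded degree. Its VC dimension is $O(K)$ (Goldberg and Jerrum, 1995). Hence the largest difference between pool frequency and probability over the family has expectation $O(\sqrt{K/M})=o(1)$ (Vershynin, 2018, Theorem 8.3.23).

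*Step 1: bounded coefficients.* The Paley–Zygmund inequality gives $\mathbb P(\langle\beta,X\rangle^2\ge|\beta|^2/2)\ge(4A)^{-4}/4$. By the fact above, with probability tending to one,
$$
\frac1M\sum_i\langle\beta,X_i\rangle^2\ge|\beta|^2/\varrho^2\quad\text{for all }\beta,\qquad\text{where }\varrho=4(4A)^2.
$$
A least-squares fit to $y\in\mathcal Y^M$ has pool norm at most one. Its coefficient therefore lies in the ball $\mathcal B$ of radius $\varrho$.

*Step 2: one predictor for part of any measure.* Fix $\gamma_1\in(1/2,\gamma)$, and let $\mu$ be a finitely supported probability measure on $\mathcal B$. Apply Theorem 1 after rescaling, followed by Lemma 3 and Cauchy–Schwarz. For large $K$, this gives $\nu\le\exp(K^{\gamma_1})\mu$ with
$$
\mathbb E\min_{f\in[-1,1]}\int\Delta(f,\langle\beta,X\rangle)\,d\nu(\beta)\le\varepsilon .
$$
Since $\Delta$ is 4-Lipschitz in $f$, restricting $f$ to a fixed finite grid $\mathcal Q$ costs at most another $\varepsilon$.

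For $\mathbf u=(u_1,\dots,u_J)\in\mathcal B^J$, let $f_{\mathbf u}(x)$ be the smallest minimizer of $\sum_j\Delta(f,\langle u_j,x\rangle)$ over $f\in\mathcal Q$. Bounded fourth moments give a constant $C_0$ with
$$
\mathbb E\max_{|f|\le1}\Delta(f,\langle\beta,X\rangle)^2\le C_0\qquad\text{for all }\beta\in\mathcal B.
$$
Draw the $u_j$ independently from $\nu$. At each $x$, the excess of $f_{\mathbf u}(x)$ over the best grid point is at most twice the largest sampling error over $\mathcal Q$. Its expectation is at most $2|\mathcal Q|\sqrt{C_0/J}$, which is below $\varepsilon$ for a constant $J$.

Let $\Delta_B=\max\{\Delta,-B\}$ with $B=C_0/\varepsilon$. This truncation increases expectations by at most $\varepsilon$. The function $\Delta_B$ is bounded and is Lipschitz in its second argument. Writing $e(\mathbf u,\beta)=\mathbb E\,\Delta_B(f_{\mathbf u}(X),\langle\beta,X\rangle)$, we conclude that some $\mathbf u$ satisfies $\int e(\mathbf u,\beta)\,d\nu\le4\varepsilon$. Markov's inequality for $e+B\ge0$, together with the density bound on $\nu$, gives
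$$
\mu\{\beta:e(\mathbf u,\beta)\le5\varepsilon\}\ge\frac{\varepsilon}{B+5\varepsilon}\exp(-K^{\gamma_1}). \tag{12}
$$

*Step 3: greedy covering.* The function $e(\mathbf u,\cdot)$ is Lipschitz with a constant independent of $K$ and $\mathbf u$. Take a net of $\mathcal B$ with $e^{O(K)}$ points, fine enough that rounding to it changes $e$ by at most $\varepsilon$. Apply (12) repeatedly to the uniform measure on the net points not yet covered. After $O(K\exp(K^{\gamma_1}))\le\exp(K^\gamma)$ rounds, none remain. Every $\beta\in\mathcal B$ then has a selected $\mathbf u$ with $e(\mathbf u,\beta)\le6\varepsilon$.

*Step 4: transfer to the pool.* The sets $\{x:\Delta_B(f_{\mathbf u}(x),\langle\beta,x\rangle)>s\}$ have $(J+1)d+1$ parameters. They are defined by boundedly many polynomial inequalities of degree at most four. Apply the VC fact and integrate over the bounded range of $s$. With probability tending to one, the pool average of $\Delta_B(f_{\mathbf u}(X_i),\langle\beta,X_i\rangle)$ is at most $e(\mathbf u,\beta)+\varepsilon$, simultaneously for all $\mathbf u$ and $\beta$.

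Let $\mathcal F$ consist of the vectors $(f_{\mathbf u}(X_i))_{i\in T}$ for the selected $\mathbf u$. Given $y$, take its least-squares coefficient $\beta$ and the corresponding $f\in\mathcal F$. By definition,
$$
(y_i-f_i)^2-by_i-c(y_i-\langle\beta,X_i\rangle)^2\le\Delta_B(f_i,\langle\beta,X_i\rangle).
$$
Averaging proves the lemma with $7\varepsilon$ in place of $\varepsilon$. $\square$

Now take $\mathcal Y=\{0,1\}$. By (2) and (7), every $(b_q,c_q)$ is admissible. Since $v_T(y)\le\bar y(1-\bar y)$, Appendix B.1 shows that for $\bar y\le1/2$, the value $V(\bar y,v_T(y))$ equals either $\bar y(1-\bar y)$ or $b_q\bar y+c_qv_T(y)$ for some $q$.

Choose a finite $\varepsilon$-net within the bounded family $\{(b_q,c_q)\}$. Apply Lemma 5 to each member, with an exponent in $(1/2,\gamma)$, and combine the lists. Clip all entries to $[0,1]$, and add an $\varepsilon$-grid of constant vectors. This handles all $y$ with $\bar y\le1/2$, with error $O(\varepsilon)$. Adding $1-f$ for each listed $f$ handles the rest, because $v_T(1-y)=v_T(y)$. Rescaling $\varepsilon$ completes the proof. $\square$

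### B.4 Proof of Theorem 3

Given the item values and $L'$, the set $L''$ is a simple random sample from $T\setminus L'$. Thus (5) has conditional mean $\bar Y$ and conditional variance at most
$$
\Big(\frac{M-|L'|}{M}\Big)^2\frac{\|Y-\widehat f\|_{T\setminus L'}^2}{|L''|}\le\frac{\|Y-\widehat f\|_T^2}{|L''|}.
$$
It follows that
$$
n\,\mathbb E\{\widehat\theta^{\rm SLATE}-\theta(P)\}^2\le\frac{n}{4M}+\frac{n}{|L''|}\,\mathbb E\|Y-\widehat f\|_T^2. \tag{13}
$$

The list $\mathcal F$ does not depend on $L'$. Hoeffding's (1963) exponential bound for sampling without replacement gives
$$
\mathbb E\max_{f\in\mathcal F}\big|\|Y-f\|_{L'}^2-\|Y-f\|_T^2\big|=O(1/\sqrt{\log n}).
$$
For $\gamma_1\in(1/2,\gamma)$, we eventually have $K^{\gamma_1}\le n/\log^2n$. Rounding a list to the grid costs at most $2/n$. By Theorem 2, for each $\varepsilon>0$ the minimized value of (4) is at most $\varepsilon$ with probability tending to one. It never exceeds one. Hence
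$$
\mathbb E\|Y-\widehat f\|_T^2\le\mathbb E\,V(\bar Y,v_T(Y))+o(1)\le V(\theta(P),v(P))+o(1).
$$
The second inequality uses concavity, monotonicity, and $\mathbb Ev_T(Y)\le v(P)$. Substitute into (13) and apply Proposition 1. $\square$

### B.5 Proof of Theorem 4

The concave function $V$ is continuous on $(0,1)\times(0,\infty)$, so Theorem 3 gives the upper bound.

For the lower bound, let $C\in\{0,p_0,1\}$ attain (3), with $0<p_0<1$ and $w=\mathbb P(C=p_0)>0$. Then $V(\theta,v)=wp_0(1-p_0)$. Call an item hidden when $C=p_0$. With an independent standard normal $G\in\mathbb R^{K-1}$, set
$$
S=(C,\ \mathbf 1\{C=p_0\}G),\qquad
Y=\begin{cases}C,&C\in\{0,1\},\\\mathbf 1\{x+\langle u,G\rangle>0\},&C=p_0.\end{cases}
$$
The law of $S$ does not depend on $(x,u)$.

An affine function of $S$ has the form $h(C)+\mathbf 1\{C=p_0\}\langle a,G\rangle$. Its squared $L^2$ norm is $\mathbb Eh(C)^2+w|a|^2$, and its $L^k$ norm is at most $\|h(C)\|_\infty+\sqrt k\,|a|$. Assumption 1 therefore holds with $A_0=2/\sqrt{w_{\min}}$, where $w_{\min}$ is the smallest positive mass of $C$.

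At $x_0=\Phi^{-1}(p_0)$ and $|u|=1$, the mean outcome is $\theta$. The affine predictor $C+I(p_0)\mathbf 1\{C=p_0\}\langle u,G\rangle$ has squared error $w\,r(p_0)\le v$. For general $(x,u)$, the same calculation applies with $u/|u|$ and success probability $\Phi(x/|u|)$, and the mean and error vary continuously with $x/|u|$. Hence all $(x,|u|)$ in a fixed neighborhood of $(x_0,1)$ give laws in the class defining $\mathcal R_K(\theta,v,\delta)$.

For $\chi=\mathbf 1_{(0,\infty)}$, we have $\bar\chi=\Phi$ and $\iota=\phi^2/\{\Phi(1-\Phi)\}$. Lemma 4 gives the lower bound $wp_0(1-p_0)=V(\theta,v)$.

Finally, $n\,\mathbb E\{\bar Y-\theta(P)\}^2\le n/(4M)\to0$. The triangle inequality transfers both bounds to the realized-pool target. $\square$

### B.6 Proof of Theorem 5

**Part (a).** Let $m$ be the largest integer with $m(m+3)/2\le K$, so that $n/m\to0$. Let $S$ list the monomials of degrees one and two in a standard normal $G\in\mathbb R^m$, padded with zeros. Gaussian hypercontractivity gives $\|\ell(S)\|_{L^k}\le(k-1)\|\ell(S)\|_{L^2}$ for $k\ge2$. Thus Assumption 1 holds with $A=1$.

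Let $Y=\mathbf 1\{x+\xi>0\}$, where $\xi=\langle u,G\rangle$. For $|u|=1$,
$$
\mathbb EY\xi=\phi(x),\qquad\mathbb EY(\xi^2-1)=-x\phi(x).
$$
Both $\xi$ and $\xi^2-1$ are affine in $S$. Projecting onto them and the constant gives $v(P)\le r(\theta)-x^2\phi(x)^2/2=v$. Nearby values of $(x,|u|)$ remain in the class by continuity. Lemma 4 with $w=1$ gives the bound $\theta(1-\theta)$. Since $v<r(\theta)$, Proposition 1 gives $V(\theta,v)<\theta(1-\theta)$.

**Part (b).** For $p$ near $\theta$ and an orthogonal matrix $O$, let $Y\sim\mathrm{Bernoulli}(p)$ and
$$
S=O\Big(\frac{Y-p}{\sqrt{p(1-p)}},\ G\Big),
$$
where $G\in\mathbb R^{K-1}$ is an independent standard normal vector. These laws have $R^2=1$ and satisfy Assumption 1 with a constant depending only on $\theta$. They all have signal mean zero and identity covariance, so the supplied moments carry no information.

Give $O$ the Haar prior. Given the labels and the Gram matrix of the labeled signals, the law of those signals is then free of $p$. The Gram matrix equals $W+y_py_p^\top$, where
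$$
y_p=\frac{Y_L-p\mathbf 1}{\sqrt{p(1-p)}}
$$
and $W$ is an independent $n\times n$ standard Wishart matrix with $K-1$ degrees of freedom. Fix $h_0$. For $|p-\theta|\le h_0/\sqrt n$, we have $\|y_py_p^\top-y_\theta y_\theta^\top\|_{\rm HS}=O(\sqrt n)$.

Given the labels, choose an orthonormal basis of $\mathbb R^n$ whose first two vectors span a plane containing $\mathbf 1$ and $Y_L$. Only the leading $2\times2$ block of the Gram matrix depends on $p$. Given the other blocks, the leading block of $W$ is a fixed matrix plus a $2\times2$ Wishart matrix with $K-n+1$ degrees of freedom (Muirhead, 1982, Theorem 3.2.10).

After centering and division by $\sqrt K$, the density of this $2\times2$ Wishart matrix converges pointwise to a nondegenerate normal density on symmetric matrices, by Stirling's formula. It converges in $L^1$ by Scheffé's lemma. A shift of size $O(\sqrt n)=o(\sqrt K)$ therefore changes its law by $o(1)$ in total variation.

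Uniformly over these $p$, the data are thus within $o(1)$ in total variation of a randomization of the $n$ Bernoulli labels that does not depend on $p$. Apply the local asymptotic minimax theorem for the Bernoulli model (van der Vaart, 1998, Theorem 8.11) to the bounded loss $\min\{n(\widehat\theta-p)^2,B\}$. As $h_0\to\infty$, it gives the lower bound $\mathbb E\min\{\theta(1-\theta)\xi^2,B\}$. Let $B\to\infty$. $\square$

### B.7 Proof of Theorem 6

Let $Y\in\{-1,0,1\}$ be nonconstant, and let $\xi$ be standard normal. The best affine predictor of $\xi$ from $Y$ takes at most three values, so $1-\operatorname{Corr}(Y,\xi)^2\ge\kappa$. Hence $\mathbb E(Y-U)^2\ge\kappa\operatorname{Var}Y$ for every normal $U$, and $(0,1/\kappa)$ is admissible.

Apply Lemma 5 and add a grid of constant vectors. The resulting list approximates every $y$ with squared error at most $\min\{\|y-\bar y\|_T^2,\ v_T(y)/\kappa\}+\varepsilon$. At $y=Y$, the expectation of this minimum is at most $\min\{\operatorname{Var}Y,\ v(P)/\kappa\}$. The selection and variance calculations of Appendix B.4 apply with losses bounded by four, which proves unbiasedness and the upper bound.

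For the lower bound, take
$$
\chi(s)=\mathbf 1\{s>t_0\}-\mathbf 1\{s<-t_0\},\qquad w=\frac{v}{2\kappa\Phi(-t_0)}.
$$
Since $2\kappa\Phi(-t_0)\approx0.1028$, we have $w<1$. Hidden items have $S=G\in\mathbb R^K$ and $Y=\chi(x+\langle u,G\rangle)$. Other items have $S=0$ and $Y=0$. As in Appendix B.5, Assumption 1 holds with $A_0=2/\sqrt w$.

At $x=0$ and $|u|=1$, the mean is zero and the residual variance is $w\{2\Phi(-t_0)-4\phi(t_0)^2\}=v$. Both are continuous in $(x,|u|)$. Moreover,
$$
\bar\chi'(0)=2\phi(t_0),\qquad\iota(0)=\frac{2\phi(t_0)^2}{\Phi(-t_0)}.
$$
Lemma 4 gives the lower bound $2w\Phi(-t_0)=v/\kappa$. $\square$
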